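\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\of}[1]{\left(#1\right)}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}

\title{A short volume proof of the convergence rate of a norm minimization-based convex vector optimization algorithm}
\author{Claude}
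\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ararat, Ulus and Umer proved that the error of their outer approximation algorithm for convex vector optimization problems with $q$ objectives is $\mathcal{O}(k^{2/(1-q)})$ after $k$ iterations, provided that the scalarizations use the Euclidean norm. We give a short and elementary proof of this theorem. Each iteration is assigned a cap of a large ball. The caps are disjoint and lie in a thin shell, and a comparison of volumes gives the rate. We obtain the original constant, without the factor $1+\epsilon$, from an explicit iteration number that depends only on $q$. The same comparison shows that the algorithm is finite and that the rate $\mathcal{O}(k^{2/(1-q)})$ holds for every norm.
\end{abstract}

\section{Introduction}

In a convex vector optimization problem (CVOP), a cone-convex function with values in $\R^q$ is minimized over a convex set. A common way to solve it is to enclose its \emph{upper image} in a polyhedron and to cut off vertices of this polyhedron until the two sets are close; see \cite{benson} for linear and \cite{lru} for convex problems. Ararat, Ulus and Umer \cite{auu22} generate the cuts by computing the distance from a vertex to the upper image in a chosen norm.

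In \cite{auu}, the same authors gave a version of this method that works with a compact part of the upper image and always cuts at a farthest vertex. For every norm, they showed that it is finite and that its error after $k$ iterations is $\mathcal{O}(k^{1/(1-q)})$. Their main theorem, \cite[Theorem 7.2]{auu}, improves this to $\mathcal{O}(k^{2/(1-q)})$, with an explicit constant, for the Euclidean norm. They asked whether the improvement holds for other norms. In 2026, Alshahrani treated inner-product norms \cite{al1} and the $\ell_p$-norms with $1<p<\infty$ \cite{al2}, and listed general norms, including $\ell_1$ and $\ell_\infty$, as open.

These results rest on a scheme from Lotov et al.\ \cite[Chapter 8]{lotov}. Each support point is moved outward along the normal of its cut. One shows that the moved points are distinct and then, by a case analysis on the angle between two normals and an induction, that they are well separated. A bound for packings on the boundary of a convex body limits their number. The convergence of the algorithm is needed as an input, and it comes from the theory of $H$-sequences \cite{kamenev,lotov}. The proof in \cite{al2} shortens one of the inner product estimates but keeps this scheme, and it refers to \cite{auu} for the induction.

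In this paper, we replace the whole scheme by one comparison of volumes. Suppose that each of $k$ cuts has depth at least $h$. For each cut, we pick a removed point at distance $h$ from both the cutting hyperplane and the approximated set. Around this point we draw a ball whose radius is of the size of the \emph{whole set}, and we keep its outermost cap of height $h$. The cut itself shows that this cap misses all later balls. The caps have volume of order $h^{(q+1)/2}$ and lie in a shell of volume $\mathcal{O}(h)$. Hence, $k=\mathcal{O}(h^{(1-q)/2})$, which is the desired rate.

Several ingredients have precedents. The finiteness proofs in \cite{auu22,auu} count disjoint \emph{small} balls around the removed vertices, and our argument can be read as a refinement of them. Estimating the change of volume in each iteration goes back at least to Kamenev \cite{kamenev}. Passing to an enlarged, rounder body is an idea of Dudley \cite{dudley} and of Bronshteyn and Ivanov \cite{bi}, also used in \cite{auu,lotov}. Counting caps by their volume is familiar from cap coverings \cite{afm,bl}. Handling other norms by Euclidean geometry and norm equivalence was proposed for this algorithm in \cite{al2}. Our contribution is the choice of the caps, which makes the separation and surface packing estimates unnecessary. No result of these works is used in the proofs. The only theorem we quote is Lagrange duality under Slater's condition.

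Sections \ref{sec:prelim}--\ref{sec:alg} recall the problem, the scalarization and the algorithm, with proofs of the few properties that we need. The volume argument is given in Section \ref{sec:fin}, where it yields finiteness. Section \ref{sec:rate} reads off the convergence rate, and Section \ref{sec:concl} concludes.

\section{Preliminaries and problem definition}\label{sec:prelim}

Let $q\geq 2$. We fix a norm $\norm{\cdot}$ on $\R^q$ and denote its dual by $\norm{\cdot}_\ast$. The distance $d(y,A)$ from a point to a set and the Hausdorff distance $\delta^H$ are taken in $\norm{\cdot}$. We write $\abs{\cdot}$ for the Euclidean norm and $\B$ for its closed unit ball, and we fix $0<m\leq M$ such that
\begin{equation}\label{eq:equiv}
m\abs{z}\leq\norm{z}\leq M\abs{z},\qquad z\in\R^q.
\end{equation}
A reader interested only in the Euclidean case can take $m=M=1$ throughout. Lebesgue measure on $\R^q$ is denoted by $\vol$, the volume of the $j$-dimensional Euclidean unit ball is $\pi_j$, and
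\[
\kappa:=\frac{q\pi_q}{\pi_{q-1}}.
\]

The setting is that of \cite{auu}.

\begin{problem}\label{problem}
Let $C\subseteq\R^q$ be a pointed polyhedral convex cone with nonempty interior, and write $y\leq_C z$ if $z-y\in C$. Let $\mathcal{X}\subseteq\R^n$ be a compact convex set with nonempty interior. Let $\Gamma\colon\mathcal{X}\to\R^q$ be continuous and $C$-convex, that is, $w^\T\Gamma$ is convex for each $w$ in the dual cone $C^+$. The CVOP is to minimize $\Gamma$ over $\mathcal{X}$ with respect to $\leq_C$.
\end{problem}

The upper image $\mathcal{P}:=\Gamma(\mathcal{X})+C$ is convex by $C$-convexity, and it is closed as the sum of a compact set and a closed set. Let $w^1,\ldots,w^J$ be generators of $C^+$ with $\norm{w^j}_\ast=1$, and put $\bar w:=\sum_j w^j/\norm{\sum_j w^j}_\ast$. We fix any $\gamma>\max_{x\in\mathcal{X}}\bar w^\T\Gamma(x)$; the choice in \cite[(4.2)]{auu} is of this kind. With $S(\gamma):=\{y\in\R^q\mid\bar w^\T y\leq\gamma\}$, let
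\begin{equation}\label{eq:A}
\A:=\mathcal{P}\cap S(\gamma),\qquad
\A_0:=S(\gamma)\cap\bigcap_{j=1}^J\Big\{y\in\R^q\;\Big|\;(w^j)^\T y\geq\min_{x\in\mathcal{X}}(w^j)^\T\Gamma(x)\Big\}.
\end{equation}
Then, $\Gamma(\mathcal{X})\subseteq\A\subseteq\A_0$. On $\A_0$, the functions $y\mapsto(w^j)^\T y$ are bounded below and their sum is bounded above, so each of them is bounded. The vectors $w^j$ span $\R^q$ because $C$ is pointed. Hence, $\A_0$ is a polytope and $\A$ is a compact convex set. Let $R$ be the smallest radius of a Euclidean ball containing $\A$. We have $R>0$, since $\Gamma(x)+c\in\A$ for $x\in\mathcal{X}$ and all small $c\in C$.

\section{The norm-minimizing scalarization}\label{sec:scal}

For $v\in\R^q$, the scalarization of \cite{auu} is
\begin{equation}\label{eq:Pv}
\text{minimize }\norm{z}\ \text{ subject to }\ \Gamma(x)\leq_C v+z,\ \ \bar w^\T(v+z)\leq\gamma,\ \ x\in\mathcal{X},\ z\in\R^q.\tag{P$(v)$}
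\end{equation}
Its Lagrangian is $L(x,z,w,\lambda):=\norm{z}+w^\T(\Gamma(x)-v-z)+\lambda(\bar w^\T(v+z)-\gamma)$, and its dual is
\begin{equation}\label{eq:Dv}
\text{maximize }\inf_{x\in\mathcal{X},\,z\in\R^q}L(x,z,w,\lambda)\ \text{ subject to }\ w\in C^+,\ \lambda\geq0.\tag{D$(v)$}
\end{equation}
A vector $z$ belongs to a feasible pair if and only if $v+z\in\A$. Hence, the optimal value of \eqref{eq:Pv} is $d(v,\A)$, and it is attained. The cone constraint consists of the $J$ convex inequalities $(w^j)^\T(\Gamma(x)-v-z)\leq0$. All $J+1$ inequalities are strict if $x\in\Int\mathcal{X}$ and $v+z=\Gamma(x)+c$ for a small $c\in\Int C$. For a convex program with a finite optimal value and such a Slater point, the dual optimum is attained and equals the primal one \cite[Theorem 28.2]{rock}.

\begin{notation}
Let $(x^v,z^v)$ solve \eqref{eq:Pv} and let $(w^v,\lambda^v)$ solve \eqref{eq:Dv}; any choice of solutions is allowed. We put $y^v:=v+z^v\in\A$ and $\tilde w^v:=w^v-\lambda^v\bar w$.
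\end{notation}

The following optimality conditions are known from \cite{auu}. We derive them directly.

\begin{proposition}\label{prop:cut}
Let $v\in\R^q$.
\begin{enumerate}[(a)]
\item For every $y\in\A$, we have $(\tilde w^v)^\T(y-y^v)\geq0$.
\item We have $\norm{\tilde w^v}_\ast\leq1$ and $(\tilde w^v)^\T z^v=\norm{z^v}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $y\in\A$. Then, $\bar w^\T y\leq\gamma$ and $\Gamma(x)\leq_C y$ for some $x\in\mathcal{X}$. Since the two optimal values agree,
\[
\norm{z^v}\leq L(x,z,w^v,\lambda^v)\leq\norm{z}+(\tilde w^v)^\T(y-v-z),\qquad z\in\R^q.
\]
Taking $z=z^v$ gives (a). Taking $y=y^v$ shows that $z^v$ minimizes $z\mapsto\norm{z}-(\tilde w^v)^\T z$. This function is positively homogeneous, so its minimum is $0$, which is (b).
\end{proof}

\section{The algorithm}\label{sec:alg}

Algorithm \ref{alg} is \cite[Algorithm 1]{auu}, where the polytope $\A_k$ is also called $\bar{\mathcal{P}}^{\mathrm{out}}_k$. We leave out the lines that store solved vertices and weak minimizers, as they do not affect the polytopes.

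\begin{algorithm}[ht]
\caption{The outer approximation algorithm of \cite{auu}, with tolerance $\epsilon>0$}\label{alg}
\begin{algorithmic}[1]
\STATE Compute $\A_0$ by \eqref{eq:A};
\FOR{$k=0,1,2,\ldots$}
\STATE Choose a vertex $v^k$ of $\A_k$ that maximizes $\norm{z^v}$ over all vertices $v$ of $\A_k$;
\STATE Put $z^k:=z^{v^k}$, $y^k:=y^{v^k}$, $\tilde w^k:=\tilde w^{v^k}$;
\STATE If $\norm{z^k}\leq\epsilon$, then stop and return $\A_k$;
\STATE Put $\mathcal{H}_k:=\{y\in\R^q\mid(\tilde w^k)^\T(y-y^k)\geq0\}$ and $\A_{k+1}:=\A_k\cap\mathcal{H}_k$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

As in \cite{auu}, we study the infinite sequence $(\A_k)_{k\geq0}$ obtained by skipping line 5. A run with a tolerance is an initial segment of such a sequence. By Proposition \ref{prop:cut}(a), we have $\A\subseteq\A_{k+1}\subseteq\A_k$. The convex function $d(\cdot,\A)$ attains its maximum over $\A_k$ at a vertex. Therefore,
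\begin{equation}\label{eq:delta}
\delta_k:=\delta^H(\A_k,\A)=\norm{z^k},\qquad \delta_0\geq\delta_1\geq\cdots.
\end{equation}
Moreover, $\Gamma(\mathcal{X})\subseteq\A\subseteq\mathcal{P}$ gives $\mathcal{P}=\A+C$. Adding $C$ to two sets does not increase their Hausdorff distance, so
\begin{equation}\label{eq:upper}
\delta^H(\A_k+C,\mathcal{P})\leq\delta_k.
\end{equation}

\section{Finiteness of the algorithm}\label{sec:fin}

In this section, we bound the number of iterations in which the error stays above a given level. The bound is sharp enough to give the convergence rate as well. All of the geometry is in one lemma.

\begin{lemma}\label{lem:caps}
Let $0<h\leq t\leq R/3$ and $p^0,\ldots,p^{k-1}\in\A+t\B$. Suppose that, for each $i$, there is a vector $u^i$ with $\abs{u^i}=1$ such that
\begin{equation}\label{eq:margin}
(u^i)^\T(y-p^i)\geq h\quad\text{for every } y\in\A\cup\{p^j\mid j>i\}.
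\end{equation}
Then,
\[
k\leq\kappa\,\frac{t}{h}\of{\frac{16R}{h}}^{\frac{q-1}{2}}.
\]
\end{lemma}

\begin{proof}
Let $\eta:=2R-t$ and $K:=\A+2R\B$. The ball $p^i+\eta\B$ lies in $K$. Consider its cap of height $h$,
\[
D_i:=\{y\in p^i+\eta\B\mid(u^i)^\T(y-p^i)<h-\eta\}.
\]
By \eqref{eq:margin}, the opposite inequality $(u^i)^\T(y-p^i)\geq h-\eta$ holds on $\A+\eta\B$ and on $p^j+\eta\B$ for every $j>i$. Hence, the caps are pairwise disjoint subsets of the shell $K\setminus(\A+\eta\B)$.

First, we bound the volume of the shell. After a translation, we may assume that $0\in\A$. Then, $(1-\frac{t}{2R})K\subseteq\A+\eta\B$ by convexity. By Bernoulli's inequality, and since $K$ lies in a ball of radius $3R$,
\begin{equation}\label{eq:shell}
\sum_{i=0}^{k-1}\vol D_i\leq\Big(1-\Big(1-\frac{t}{2R}\Big)^q\Big)\vol K\leq\frac{qt}{2R}\,\pi_q(3R)^q.
\end{equation}

Next, we bound the volume of a cap. For $0<s<h$, the hyperplane $(u^i)^\T(y-p^i)=s-\eta$ meets $D_i$ in a $(q-1)$-dimensional ball of squared radius $s(2\eta-s)\geq s(4R-3t)\geq3Rs$. Thus,
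\begin{equation}\label{eq:cap}
\vol D_i\geq\pi_{q-1}\int_0^h(3Rs)^{\frac{q-1}{2}}\,ds=\frac{2h}{q+1}\,\pi_{q-1}(3Rh)^{\frac{q-1}{2}}.
\end{equation}

Combining \eqref{eq:shell} and \eqref{eq:cap}, we get
\[
k\leq\frac{3(q+1)}{4}\,\kappa\,\frac{t}{h}\of{\frac{3R}{h}}^{\frac{q-1}{2}}.
\]
The claim follows because $\frac{3(q+1)}{4}\leq1+\frac54(q-1)\leq(\frac94)^{q-1}$ for $q\geq2$, and $3(\frac94)^2<16$.
\end{proof}

\begin{theorem}\label{thm:count}
Let $0<\sigma\leq mR/3$ and $k\geq1$. If $\delta_{k-1}\geq\sigma$, then
\begin{equation}\label{eq:count}
k\leq\frac{\kappa M}{m}\of{\frac{16MR}{\sigma}}^{\frac{q-1}{2}}.
\end{equation}
In particular, Algorithm \ref{alg} stops at an index $k$ that satisfies \eqref{eq:count} with $\sigma=\min\{\epsilon,mR/3\}$, and then $\delta^H(\A_k+C,\mathcal{P})\leq\epsilon$.
\end{theorem}

\begin{proof}
Let $0\leq i<k$. By \eqref{eq:delta}, we have $\norm{z^i}\geq\sigma$. Hence, the point
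\[
p^i:=y^i-\sigma\frac{z^i}{\norm{z^i}}
\]
lies on the segment from $y^i$ to $v^i$, so that $p^i\in\A_i$. Also, $p^i\in\A+\frac{\sigma}{m}\B$ by \eqref{eq:equiv}. The set $\A$ and the points $p^j$ with $j>i$ lie in $\A_{i+1}\subseteq\mathcal{H}_i$. For every $y\in\mathcal{H}_i$, Proposition \ref{prop:cut}(b) gives
\[
(\tilde w^i)^\T(y-p^i)\geq(\tilde w^i)^\T(y^i-p^i)=\sigma.
\]
In particular, $\tilde w^i\neq0$. Moreover, $\abs{\tilde w^i}\leq M$ since $\abs{\tilde w^i}^2\leq\norm{\tilde w^i}_\ast\norm{\tilde w^i}\leq M\abs{\tilde w^i}$. Thus, Lemma \ref{lem:caps} applies with $u^i=\tilde w^i/\abs{\tilde w^i}$, $h=\sigma/M$ and $t=\sigma/m$, and it gives \eqref{eq:count}.

The algorithm reaches an index $k\geq1$ only if $\delta_{k-1}>\epsilon$, and it stops when $\delta_k\leq\epsilon$. Together with \eqref{eq:upper}, this proves the last statement.
\end{proof}

\section{Convergence rate of the algorithm}\label{sec:rate}

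It remains to solve \eqref{eq:count} for $\sigma$.

\begin{theorem}\label{thm:rate}
For every norm $\norm{\cdot}$ and every $k>N:=\frac{\kappa M}{m}\of{\frac{48M}{m}}^{\frac{q-1}{2}}$, we have
\[
\delta^H(\A_{k-1}+C,\mathcal{P})\leq\delta^H(\A_{k-1},\A)\leq16MR\of{\frac{\kappa M}{m}}^{\frac{2}{q-1}}k^{\frac{2}{1-q}}.
\]
\end{theorem}

\begin{proof}
The first inequality is \eqref{eq:upper}. For $\sigma=mR/3$, the right side of \eqref{eq:count} equals $N$. As $k>N$, Theorem \ref{thm:count} forces $\delta_{k-1}<mR/3$. If $\delta_{k-1}=0$, then there is nothing to prove. Otherwise, \eqref{eq:count} holds with $\sigma=\delta_{k-1}$, and rearranging it gives the second inequality.
\end{proof}

The case $m=M=1$ reads as follows.

\begin{corollary}\label{cor:euclid}
Suppose that $\norm{\cdot}$ is the Euclidean norm. Then, for every $k>48^{\frac{q-1}{2}}\kappa$,
\[
\delta^H(\bar{\mathcal{P}}^{\mathrm{out}}_{k-1},\mathcal{P}\cap S(\gamma))\leq16R\of{\frac{q\pi_q}{\pi_{q-1}}}^{\frac{2}{q-1}}k^{\frac{2}{1-q}}.
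\]
\end{corollary}

\begin{remark}
The coefficient of $k^{2/(1-q)}$ in Corollary \ref{cor:euclid} is exactly the constant $\bar\lambda(\mathcal{P}\cap S(\gamma))$ of \cite[Notation 7.3]{auu}. For each $\epsilon\in(0,1)$, \cite[Theorem 7.2]{auu} asserts the same inequality with an additional factor $1+\epsilon$, for all $k$ beyond an unspecified index. Hence, Corollary \ref{cor:euclid} implies that theorem in full, whether or not $\A$ is a polytope. For arbitrary norms, Theorems \ref{thm:count} and \ref{thm:rate} imply the finiteness result \cite[Theorem 5.2]{auu} and the rate $\mathcal{O}(k^{1/(1-q)})$ of \cite[Corollary 6.10]{auu}.
\end{remark}

\section{Conclusion}\label{sec:concl}

In \cite{auu}, the finiteness of the algorithm, its rate for an arbitrary norm and its improved rate for the Euclidean norm have three different proofs. We have derived all three by comparing the volume of a cap with the volume of a shell. The argument does not need to know in advance that the algorithm converges, and it does not compare the normals of different cuts. The norm enters only through the optimality conditions and the constants in \eqref{eq:equiv}. As a result, the rate $\mathcal{O}(k^{2/(1-q)})$ holds for every norm and every choice of optimal solutions, which answers the question in \cite[Section 9]{auu}.

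\end{document}
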